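# Dimension-Free Shadow Tomography Against Efficient Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-copy measurements are fragile. An adversary who knows the measurements and rewrites a $\gamma$-fraction of the outcomes can force error $\tilde\Omega(\gamma\min\{\sqrt M,\sqrt d\})$ on every non-adaptive algorithm for $M$ observables in dimension $d$. That adversary has unlimited computing power. We show that the dimension factor can be removed against every adversary that runs in quantum polynomial time.

Assuming Learning with Errors (LWE), we construct a public, non-adaptive, single-copy measurement in the quantum random oracle model. From $n$ copies it estimates each observable $O$ with error
$$2\gamma\|O\|_{\rm op}+O\big(\|O\|_{\rm HS}\sqrt{\log(M/\delta)/n}\big).$$
The first term is optimal up to a constant, and the second is the error of classical shadows without corruption. Measuring and decoding take time polynomial in the number of qubits and the security parameter. The same data give tomography of rank-$r$ states with error $4\gamma+\varepsilon$ from $\tilde O(dr^2/\varepsilon^2)$ copies, whereas unbounded adversaries force error $\Omega(\gamma\sqrt r)$. Without a random oracle, we obtain error $2\gamma+\varepsilon$ for efficiently measurable observables from $\tilde O(M/\varepsilon^2)$ copies.

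We also prove that cryptography is necessary. Unless one-way puzzles exist, an efficient adversary can force error $\Omega(\min\{1,\gamma\sqrt d\})$ on every efficient non-adaptive scheme.

## 1 Introduction

Shadow tomography [Aar20] asks for the expectation values of $M$ observables in an unknown $N$-qubit state. The standard method, classical shadows [HKP20], measures one copy at a time and turns each outcome into an unbiased snapshot of the state. A snapshot has norm about $d=2^N$, so a few wrong outcomes can ruin the estimates.

Aliakbarpour, Braverman, Chia and Liu [ABCL25] modelled such errors by an adversary who knows the measurements and rewrites a $\gamma$-fraction of the outcomes. They showed that the optimal error for non-adaptive tomography of rank-$r$ states is $\tilde\Theta(\gamma\sqrt r)$. For shadow tomography, Aliakbarpour et al. [ABC+25] achieved error $\tilde O(\gamma\max_j\|O_j\|_{\rm HS})$. They also proved that every non-adaptive single-copy algorithm has error $\tilde\Omega(\gamma\min\{\sqrt M,\sqrt d\})$ on some observables of norm one.

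Thus an exponentially small fraction of bad outcomes can spoil an experiment, however many copies it uses. In the classical problem of averaging bounded functions, the same corruption costs only $2\gamma$.

The model is meant to cover unknown hardware faults and deliberate sabotage, and neither has unlimited computing power. We therefore ask whether the dimension factor is unavoidable against polynomial-time adversaries. It is unavoidable for the usual randomized basis measurements. We construct a measurement for which it disappears, at no cost in copies. For this measurement, tampering with a classical outcome is no more powerful than substituting the quantum state being measured.

### 1.1 Efficient adversarial corruption

Let $\lambda$ be a security parameter. *Efficient* means of size polynomial in $\lambda$, and both $N$ and the number of copies $n$ are at most polynomial in $\lambda$. A *scheme* has a polynomial-time setup that outputs classical descriptions of $n$ single-copy measurement circuits. The setup may also output a trapdoor for use in post-processing.

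**Definition (efficient $\gamma$-corruption).**

1. The circuits are published and applied to $\rho^{\otimes n}$.
2. The adversary, an efficient quantum circuit, reads the circuits and all outcomes. It replaces at most $\gamma n$ outcomes by strings of its choice.
3. The estimator receives the modified list and outputs estimates $E_1,\dots,E_M$ of $\operatorname{Tr}[O_1\rho],\dots,\operatorname{Tr}[O_M\rho]$.

The adversary may hold any advice state that depends on $\rho$ and the observables, such as further copies of $\rho$. The advice is fixed before the setup and is unentangled with the measured copies.

In the *random oracle model*, all parties may query a public uniformly random function $H$ in superposition. It is independent of the advice, and can be viewed as an exponentially long public seed.

As in [ABC+25], the apparatus holds no secret. The trapdoor is useless against unbounded adversaries, since the attack of [ABC+25] needs only the POVMs.

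### 1.2 Results

Our main result removes the Hilbert–Schmidt norm from the corruption error. LWE is assumed hard for quantum circuits with quantum advice.

**Theorem 1.** *Assume LWE. In the random oracle model there is a scheme with the following guarantee. For every $\gamma\in[0,1]$, efficient adversary, state $\rho$ and Hermitian $O_1,\dots,O_M$, with probability at least $1-\delta-\operatorname{negl}(\lambda)$,*
$$|E_j-\operatorname{Tr}[O_j\rho]|\le 2\gamma\|O_j\|_{\rm op}+\|O_j\|_{\rm HS}\sqrt{\frac{8\ln(2M/\delta)}{n}}\qquad\text{for all }j.$$
*The measurement does not depend on the observables, and the scheme does not need to know $\gamma$. Each copy is measured, and its outcome decoded into a pair of stabilizer states, in time $\operatorname{poly}(N,\lambda)$.*

There is no restriction on $M$ or on the complexity of the observables. Error $\Omega(\gamma)$ is unavoidable for observables of norm one, because the adversary can insert honest outcomes obtained from another state.

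**Corollary 2.** *Let $0<\varepsilon\le1$ and let $\rho$ have rank at most $r$. From $n=O(dr^2\log(d/\delta)/\varepsilon^2)$ copies, the same measurement yields a state within trace distance $4\gamma+\varepsilon$ of $\rho$, with probability at least $1-\delta-\operatorname{negl}(\lambda)$. Post-processing takes time $\operatorname{poly}(n,d,\lambda)$.*

Up to the logarithm, this many copies are needed by non-adaptive single-copy algorithms even when $\gamma=0$ [HHJ+17].

A simpler argument avoids the random oracle for protocols that measure observables directly. A *plan with coverage $p$* samples a setting $\theta$ and applies a measurement determined by $\theta$, both efficiently. For each $j$ there must be an efficiently decidable set $\Theta_j$ of settings, of known probability $p_j\ge p$. For these settings the outcome must determine a value in $[-1,1]$ with mean $\operatorname{Tr}[O_j\rho]$.

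**Theorem 3.** *Assume LWE, and let $M\le\operatorname{poly}(\lambda)$ and $0<\varepsilon\le 1$. Every plan with coverage $p$ can be turned into a scheme with no oracle that uses $O(\log(M/\delta)/(p\varepsilon^2))$ copies. Under efficient $\gamma$-corruption its error is at most $2\gamma+\varepsilon$, with probability at least $1-\delta-\operatorname{negl}(\lambda)$.*

Random Pauli bases cover the weight-$k$ Paulis with $p=3^{-k}$. Any $M$ efficiently measurable observables of norm at most one are covered with $p=1/M$. For such observables, Theorems 1 and 3 together give error $2\gamma+\varepsilon$ from $O(\min\{M,d\}\log(M/\delta)/\varepsilon^2)$ copies. Up to logarithms, this is the worst-case single-copy complexity without corruption [CCHL21].

Finally, some hardness assumption is needed. One-way puzzles [KT24] are among the weakest known cryptographic primitives.

**Theorem 4.** *Let $\gamma\ge1/\operatorname{poly}(\lambda)$. Consider a scheme without oracles, with an arbitrary estimator, for the $d^2-1$ non-identity Pauli observables. Suppose that either*

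*(a) each circuit applies a unitary to the $N$ input qubits and measures them in the computational basis, or*

*(b) one-way puzzles do not exist.*

*Then for some state and some efficient adversary, the error is at least $\frac1{60}\min\{1,\gamma\sqrt d\}$ with probability at least $2/5$. In case (b) this holds for infinitely many $\lambda$.*

### 1.3 Related works

**Robust shadow tomography.** The closest works are [ABCL25, ABC+25]. Senge [Sen26] reports an upper bound for $M<d$ in the same model. Those results hold against unbounded adversaries, and are therefore subject to the lower bounds above. Calibration [CYZF21] and the stability analysis of [BHRK25] make structural assumptions on the noise. Chakrabarty [Cha26] relates the records of untrusted devices to honest shadows using Bell tests between non-communicating stations.

**Computationally bounded noise.** Restricting worst-case noise to polynomial time comes from coding theory [Lip94, MPSW05]. Cryptography also protects randomized response from manipulation [AJL04], and Theorem 3 is in that spirit.

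**Classical verification of quantum devices.** We commit to qubits as in [BCM+18, Mah18a]. Committing, applying an oracle phase and measuring in the Hadamard basis is the circuit of Brakerski, Koppula, Vazirani and Vidick [BKVV20], who proved soundness against classical provers. We apply it to an unknown encoded state and analyze quantum forgers, using compressed oracles [Zha19].

Non-interactive verification and proofs of quantum knowledge appear in [ACGH20, CCY20, VZ21]. Recent preprints obtain verification in the plain model through hidden Pauli measurements [P26a], and from a random oracle alone [P26b]. In that literature a verifier accepts or rejects. Our estimator cannot abort, and each run has only one copy of its input. Our bound on forging is analogous to Kretschmer's bound on spoofing random circuit sampling [Kre21].

**Estimators.** Our decoded vectors are equatorial stabilizer states, which were used for shadows in [PTJ23]. We average with Catoni's estimator [Cat12], and the tomography analysis follows the outline of [GKKT20].

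## 2 Technical overview

### 2.1 Failure of existing algorithms and simple fixes

In classical shadows, an outcome names a vector $v$. For a traceless observable with eigenvalues $\pm1$, the quantity $d\langle v|O|v\rangle$ has mean of order one and standard deviation of order $\sqrt d$. The adversary can exploit these fluctuations by *deleting* selected outcomes or by *forging* new ones.

Encrypting the outcome prevents selective deletion. It does not prevent forgery, since anyone can encrypt a vector of their choice. Signatures do not help, because the signing key would be part of the public circuit. Hiding the basis by homomorphic encryption suffices when the reported values are bounded, which gives Theorem 3. For general shadows, the adversary could search for a damaging outcome under the encryption.

We need a measurement whose outcomes can be biased only by measuring some quantum state, even by someone who owns the apparatus.

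### 2.2 Our algorithm

Call two qubits a *block*. We commit to a block with a claw-free function and measure the resulting label. Each label has four preimages, one for each basis state. We apply the oracle as a phase on these preimages and measure in the Hadamard basis. With the trapdoor, the outcome decodes to a sign vector $z\in\{\pm1\}^4$, each of whose entries is masked by one oracle value.

An efficient adversary cannot find any preimage of an honest label, so it cannot delete selectively. For a label of its own making, it can never hold two preimages at once. Its amplitudes therefore have degree at most one in the four signs. We show that the resulting probabilities have the form $\langle z|\omega|z\rangle$ for a state $\omega$, which is Born's rule.

The forger may still choose any joint state of the blocks. To handle this, we encode the input in a linear code in which any four codewords take four different values on some block. The operator that gives the mean of our estimator then splits, on the *whole* space of the blocks, into principal submatrices of one matrix of norm $\|O\|_{\rm op}$. No forged state, inside or outside the code, gives a larger mean.

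### 2.3 Lower bound

The coupling attack of [ABC+25] uses the likelihood ratio of each outcome. We show that a noisy estimate of this ratio is enough. For basis measurements, the estimate is obtained by running the circuit backwards. In general, obtaining it is a posterior sampling problem, which is easy unless one-way puzzles exist.

## 3 Practical implications

The scheme is not a near-term proposal, since it evaluates lattice functions and a hash function in superposition. It suits a setting where reliable quantum processors exist but some of them, or their classical links, may be compromised.

Our reductions lose only polynomial factors. If the commitment has subexponential security and subexponentially small error, then $\lambda=\operatorname{poly}(N)$ suffices even when $n$ and the adversary's size are $\operatorname{poly}(d)$.

The proof of Theorem 1 also allows the adversary to choose the observables after reading the raw outcomes. Ordinary classical shadows fail under such a choice even without corruption [P26c].

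## 4 Preliminaries

Trace distance is half the trace norm $\|\cdot\|_1$. Write $B^\circ$ for the matrix $B$ with its diagonal set to zero. If $B\succeq0$, then
$$\|B^\circ\|_{\rm op}\le\|B\|_{\rm op},\tag{1}$$
because $B^\circ$ is a difference of two positive semidefinite matrices of norm at most $\|B\|_{\rm op}$.

### 4.1 Claw-free commitments

**Definition 5.** A *claw-free commitment* has an efficient generator of a public key $k$ and a trapdoor $t$. These determine a distribution $\pi$ on labels $y$ and maps $s_0,s_1$ from labels to $\{0,1\}^\ell$, with three properties.

1. Given $t$, one can efficiently compute $s_0(y)$ and $s_1(y)$ for every $y$.
2. Given $k$, an efficient circuit implements, up to negligible error, the isometry
$$|b\rangle\mapsto\sum_y\sqrt{\pi(y)}\,|y\rangle|b,s_b(y)\rangle.$$
3. Given $k$, an efficient algorithm finds a *claw*, meaning a pair of the form $(s_0(y),s_1(y))$, with only negligible probability.

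The noisy trapdoor claw-free functions of [BCM+18] give such a commitment under LWE. There $s_0(y)-s_1(y)$ is the LWE secret. On labels where inversion fails, we set $s_0(y)=0$ and define $s_1(y)$ by the same relation. Every claw then reveals the secret.

### 4.2 Other cryptographic tools

For an oracle $G$ with one-bit outputs and a set $D$ of inputs, let $\chi_D(G)=\prod_{x\in D}(-1)^{G(x)}$.

**Fact 6 (compressed oracle [Zha19]).** The purified final state of an algorithm making $q$ queries has the form
$$|\psi^G\rangle=\sum_{|D|\le q}\chi_D(G)|\psi_D\rangle.$$
The unit vector $\sum_D|\psi_D\rangle|D\rangle$ can be prepared with polynomial overhead and no oracle, by letting each phase query toggle the queried point in $D$. Discarding $D$ simulates a uniformly random oracle exactly.

**Fact 7 (homomorphic encryption [Mah18b, Bra18]; see [KLVY23]).** Under LWE there is a semantically secure encryption scheme with classical keys and ciphertexts that has the following property. Let $Q$ be an efficient quantum circuit with classical output. From an encryption of $\theta$ and one copy of any state $\rho$, a public efficient procedure produces a classical ciphertext. Its decryption is negligibly close in distribution to $Q(\theta,\rho)$.

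**Fact 8 (distributional inversion [CGG24]).** Suppose one-way puzzles do not exist. For every quantum polynomial-time sampler of classical pairs $(b,s)$ and every polynomial $g$, there is an efficient algorithm $\mathcal B$ such that $(\mathcal B(s),s)$ and $(b,s)$ are within total variation distance $1/g(\lambda)$ for infinitely many $\lambda$.

## 5 Lower bound

We prove Theorem 4. Put $\varepsilon=\frac1{30}\min\{1,\gamma\sqrt d\}$, and let $P$ be a uniformly random non-identity Pauli. The adversary will make outcomes of $I/d$ look like outcomes of $\rho_P=(I+\varepsilon P)/d$.

For a published POVM $\{M_y\}$, define
$$p(y)=\frac{\operatorname{Tr}M_y}{d},\qquad a(y)=\frac{\operatorname{Tr}[PM_y]}{\operatorname{Tr}M_y}.$$
The two states give the distributions $p$ and $p\,(1+\varepsilon a)$, and $\mathbb E_p\,a=0$. Every state $\sigma$ satisfies $\sum_{P\ne I}\operatorname{Tr}[P\sigma]^2\le d-1$. Hence $\mathbb E|a|\le d^{-1/2}$. Here and below, unmarked expectations average over the setup, a uniformly random copy, $P$, and $y\sim p$.

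**Estimating $a$.** We need an efficient procedure that, given the circuit, $P$ and $y$, outputs a sign whose mean $\tilde a(y)$ satisfies
$$\mathbb E|\tilde a-a|\le\min\{\gamma,1/n\}.\tag{2}$$

In case (a), prepare $U^\dagger|y\rangle$, where $U$ is the published unitary, and measure $P$. This gives $\tilde a=a$.

In case (b), consider the following sampler. It runs the setup, picks a copy, $P$ and a uniform sign $b$, and measures $(I+bP)/d$ to obtain $y$. Given the circuits, the copy index, $P$ and $y$, the conditional mean of $b$ is $a(y)$. Fact 8 gives (2) for infinitely many $\lambda$.

Let $\hat a(y)$ be the average of $\lceil\gamma^{-2}\rceil$ independent runs of the procedure. Then $\mathbb E|\hat a|\le d^{-1/2}+2\gamma$.

**The attack.** For each honest outcome $y$, draw $y'\sim p$ by running the same circuit on $I/d$. Replace $y$ by $y'$ with probability $\varepsilon(\hat a(y')-\hat a(y))_+$.

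Since $x_+-(-x)_+=x$, the resulting outcome has distribution
$$p(y)\big(1+\varepsilon(\tilde a(y)-\mathbb E_p\tilde a)\big).$$
Its total variation distance from $p\,(1+\varepsilon a)$ is at most $\varepsilon\,\mathbb E_p|\tilde a-a|$. By (2), these distances sum over the copies to at most $1/30$ in expectation.

The expected fraction of replaced outcomes is at most
$$\varepsilon\,\mathbb E|\hat a|\le3\varepsilon\max\{d^{-1/2},\gamma\}=\gamma/10.$$
If more than $\gamma n$ replacements are called for, the adversary makes none. By Markov's inequality this has probability at most $1/10$.

Thus the attacked experiment on $I/d$ and the clean experiment on $\rho_P$ are within total variation distance $1/5$, jointly with $P$ and the whole setup. In the first, the event $E_P\ge\varepsilon/2$ means error at least $\varepsilon/2$. In the second, its complement does. One of these events has probability at least $2/5$, and in the second case we fix the best $P$. ∎

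## 6 Shadow tomography algorithm

### 6.1 The sign measurement and its moments

Let $L=N+2$ and $\Sigma=\mathbb F_2^2$. A block has basis $\{|a\rangle:a\in\Sigma\}$. Let $c_1,\dots,c_m$ be all linear maps $\mathbb F_2^L\to\Sigma$ that depend on at most three coordinates, so $m=O(N^3)$. They have the following separation property.

> **(S)** For any set of at most four points of $\mathbb F_2^L$, some $c_\beta$ is injective on that set.

Indeed, four distinct points remain distinct on some three coordinates. Their projections to $\mathbb F_2^3$ have at most six nonzero differences. Take the quotient by a nonzero vector that is not one of these differences.

Write $c(x)=(c_1(x),\dots,c_m(x))$. The isometry $C|x\rangle=|c(x)\rangle$ is an efficient CNOT circuit. We encode each copy as
$$\tau=C\big(\rho\otimes\Pi\otimes|+\rangle\langle+|\big)C^\dagger,\qquad \Pi=|{+\mathrm i}\rangle\langle{+\mathrm i}|,\qquad |{+\mathrm i}\rangle=\frac{|0\rangle+\mathrm i|1\rangle}{\sqrt2}.$$

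For $z\in\{\pm1\}^\Sigma$, let $|z\rangle=\sum_a z(a)|a\rangle$, without normalization. The *sign measurement* applies the POVM $\{|z\rangle\langle z|/16\}$ to every block. On a state $\omega$, its outcome $z=(z_\beta)_\beta$ has density $\langle z|\omega|z\rangle$ with respect to the uniform distribution, where $|z\rangle=\bigotimes_\beta|z_\beta\rangle$.

From the outcome on $m$ blocks, define the vector $v$ and the *snapshot* $\hat\rho$ by
$$v(x)=\prod_{\beta=1}^m z_\beta(c_\beta(x)),\qquad
|\phi_b\rangle=\big(I\otimes\langle{+\mathrm i}|\otimes\langle b|\big)v,\qquad
\hat\rho=|\phi_0\rangle\langle\phi_1|+|\phi_1\rangle\langle\phi_0|.\tag{3}$$

Every Boolean function of two bits is quadratic. Hence $v$, $\phi_0$ and $\phi_1$ are unnormalized stabilizer states. In particular, $\operatorname{Tr}[O\hat\rho]$ can be computed in time $\operatorname{poly}(N)$ when $O$ is a Pauli or a stabilizer projector [BBC+19].

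For a real symmetric $2^L\times2^L$ matrix $A$ with zero diagonal, put
$$f_A=\tfrac12v^{T}Av=\sum_{\{x,x'\}}A_{xx'}\,v(x)v(x').$$

**Lemma 9.** *Apply the sign measurement to an arbitrary state $\omega$ of $m$ blocks. Then*
$$|\mathbb Ef_A|\le\|A\|_{\rm op},\qquad \mathbb Ef_A^2\le\tfrac12\|A\|_{\rm HS}^2+2\|A\|_{\rm op}^2.$$
*If $\omega=C\sigma C^\dagger$, then $\mathbb Ef_A=\operatorname{Tr}[A\sigma]$.*

*Proof.* On one block, the uniform average of $z(a)z(b)|z\rangle\langle z|$ is
$$T_{ab}=\begin{cases}I&a=b,\\ |a\rangle\langle b|+|b\rangle\langle a|&a\ne b.\end{cases}$$
For a pair $e=\{x,x'\}$, let $T_e=\bigotimes_\beta T_{c_\beta(x)c_\beta(x')}$. Then $\mathbb Ef_A=\operatorname{Tr}[\omega\hat A]$, where $\hat A=\sum_eA_eT_e$. We show that $\hat A$ is a direct sum of principal submatrices of $A$.

Call $e=\{x,x'\}$ *active* at $u\in\Sigma^m$ if $u_\beta\in\{c_\beta(x),c_\beta(x')\}$ at every $\beta$ where these two symbols differ. If $e$ is not active, then $T_e|u\rangle=0$. If it is active, $T_e$ exchanges the two symbols at each such $\beta$. This gives a different string, at which $e$ is again active. Join the two strings by an edge. The matrix $\hat A$ is block diagonal over the connected components of this graph.

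By (S), two disjoint pairs cannot be active at the same string. Nor can the three sides of a triangle. So if at least two pairs are active at $u$, all pairs active at $u$ share a unique point. We call this point the *center* of $u$.

A component in which no string has a center is a single string or a single edge. On it, $\hat A$ is a principal submatrix of $A$ of size one or two.

Now suppose $u$ has center $x$. Define
$$\Delta=\{\beta:u_\beta\ne c_\beta(x)\},\qquad \Sigma_\beta=\{u_\beta,c_\beta(x)\},\qquad W=\{x':c_\beta(x')\in\Sigma_\beta\text{ for all }\beta\in\Delta\}.$$
For $x'\in W$, let $u^{x'}$ agree with $c(x')$ outside $\Delta$. At $\beta\in\Delta$, let it be the element of $\Sigma_\beta$ other than $c_\beta(x')$. Thus $u^x=u$.

Take $x'\in W$ and $x''\ne x'$, and ask whether $\{x',x''\}$ is active at $u^{x'}$. Positions outside $\Delta$ impose no condition. A position $\beta\in\Delta$ requires exactly that $c_\beta(x'')\in\Sigma_\beta$. So the pair is active if and only if $x''\in W$, and in that case
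$$T_{\{x',x''\}}|u^{x'}\rangle=|u^{x''}\rangle.$$
Since $u$ has center $x$, we have $|W|\ge3$. Hence each $u^{x'}$ has center $x'$. These strings are therefore distinct, and no other pairs are active at them. They form the component of $u$, and $\hat A$ acts on it as the principal submatrix of $A$ indexed by $W$.

This proves $\|\hat A\|_{\rm op}\le\|A\|_{\rm op}$. For $u=c(x)$ we have $\Delta=\emptyset$ and $W=\mathbb F_2^L$. So $\hat AC=CA$, which gives the last claim of the lemma.

For the second moment, group the terms of $f_A^2$ by whether the two pairs coincide, share one point, or are disjoint:
$$f_A^2=\tfrac12\|A\|_{\rm HS}^2+2f_{(A^2)^\circ}+\sum_{e\cap e'=\emptyset}A_eA_{e'}\prod_{x\in e\cup e'}v(x).$$
Consider a term of the last sum. By (S), on some block it contains the product of all four signs. The uniform average of this product times $|z\rangle\langle z|$ is zero, because the entries of $|z\rangle\langle z|$ have degree at most two. So the term has mean zero in every state. The first bound of the lemma and (1) complete the proof. ∎

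**Lemma 10.** *For every state $\omega$ of $m$ blocks and every Hermitian $O$, the snapshot satisfies*
$$|\mathbb E\operatorname{Tr}[O\hat\rho]|\le\|O\|_{\rm op},\qquad \mathbb E\big[\operatorname{Tr}[O\hat\rho]^2\big]\le4\|O\|_{\rm HS}^2,\qquad \mathbb E\hat\rho^2\preceq12d\,I.$$
*If $\omega=\tau$, then $\mathbb E\hat\rho=\rho$.*

*Proof.* Let $A=(O\otimes\Pi+\bar O\otimes\bar\Pi)\otimes X$, where bars denote complex conjugation and $X$ is the Pauli matrix. Then $A$ is real symmetric with zero diagonal. Since $\Pi\bar\Pi=0$, we have $\|A\|_{\rm op}=\|O\|_{\rm op}$ and $\|A\|_{\rm HS}=2\|O\|_{\rm HS}$. Since $v$ is real,
$$f_A=2\operatorname{Re}\langle\phi_0|O|\phi_1\rangle=\operatorname{Tr}[O\hat\rho].$$
Also $\operatorname{Tr}[A(\rho\otimes\Pi\otimes|+\rangle\langle+|)]=\operatorname{Tr}[O\rho]$. Lemma 9 now gives the first two bounds and unbiasedness.

For a real unit vector $g$, we have $(g^Tv)^2=1+2f_{(gg^T)^\circ}$. By Lemma 9 and (1), $\mathbb Evv^T\preceq3I$. Hence $\mathbb E|\phi_b\rangle\langle\phi_b|\preceq3I$.

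Every entry of $\phi_b$ has modulus one, so $\|\phi_b\|^2=d$. The inequality $(B+B^\dagger)^2\preceq2(BB^\dagger+B^\dagger B)$ gives
$$\hat\rho^2\preceq2d\big(|\phi_0\rangle\langle\phi_0|+|\phi_1\rangle\langle\phi_1|\big),$$
and the third bound follows. ∎

### 6.2 Protecting the outcomes

A *slot* $\nu=(i,\beta)$ is block $\beta$ of copy $i$. For a pair of labels $y=(y_1,y_2)$ and $a=(a_1,a_2)\in\Sigma$, write
$$\xi(a,y)=\big(a,\,s_{a_1}(y_1),\,s_{a_2}(y_2)\big)\in\{0,1\}^{2\ell+2}.$$

**Algorithm 1.**

*Setup.* Generate $(k,t)$ as in Definition 5 and publish $k$.

*Measurement.* Encode each copy as $\tau$. In every slot $\nu$:

1. Commit to both qubits and measure the labels $y_\nu$. This maps $|a\rangle$ to $|\xi(a,y_\nu)\rangle$.
2. Apply the phase $|\xi\rangle\mapsto(-1)^{H(\nu,y_\nu,\xi)}|\xi\rangle$.
3. Measure these $2\ell+2$ qubits in the Hadamard basis, obtaining $w_\nu$.

The outcome of a copy is the list of pairs $(y_\nu,w_\nu)$ over its slots.

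*Decoding.* Treat malformed outcomes as all-zero strings. For each received pair $(y_\nu,w_\nu)$, use $t$ to compute
$$z_\nu(a)=(-1)^{H(\nu,\,y_\nu,\,\xi(a,y_\nu))+w_\nu\cdot\xi(a,y_\nu)},\qquad a\in\Sigma.\tag{4}$$
Multiply each vector $z_\nu$ by an independent uniform sign. Form the snapshots $\hat\rho_1,\dots,\hat\rho_n$ by (3).

The random signs do not affect the snapshots. They only simplify the next statement.

**Theorem 11.** *Fix an efficient adversary. Up to negligible total variation distance, the experiment has the following form. Conditioned on the keys, the honest outcomes and the adversary's classical output, the decoded signs are distributed as the sign measurement of*
$$\tau^{\otimes([n]\setminus S)}\otimes\omega_S.$$
*Here $S$ is the set of copies whose outcomes were changed, $|S|\le\gamma n$, and $\omega_S$ is some state of their blocks.*

*Proof.* Replace the commitment circuits by the exact isometry, at negligible cost. Let the adversary make $q$ queries.

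The *fiber* of $(\nu,y)$ is the set of four oracle inputs $\{(\nu,y,\xi(a,y)):a\in\Sigma\}$. Distinct fibers are disjoint, and any two distinct points of one fiber contain a claw. Let $F$ be the union of the fibers of the honest labels.

**Step 1: the honest experiment.** Let $z$ be given by (4) on the honest outcomes. Given $H$ and the keys, the outcomes $(y,w)$ have probability
$$\pi^{\otimes 2nm}(y)\;2^{-(2\ell+2)nm}\,\langle z|\tau^{\otimes n}|z\rangle.$$
For fixed $(y,w)$, equation (4) is a bijection between $z$ and the restriction of $H$ to $F$. So the experiment can be generated by making four independent choices, given the keys:

- labels $y$ drawn from $\pi$;
- uniform strings $w$;
- an outcome $z$ of the sign measurement on $\tau^{\otimes n}$;
- a uniformly random function $G$.

The oracle $H$ then equals $G$ outside $F$, and is determined on $F$ by (4).

**Step 2: the adversary does not query $F$.** Give the adversary the oracle $G$, while the decoder keeps $H$. Let $|\psi_l\rangle$ be the adversary's state before query $l$ in this experiment. Let $\Pi_F$ project its query register onto $F$.

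Replacing the oracle one query at a time [BBBV97] shows that the two final states differ in norm by at most $2\sum_l\|\Pi_F\psi_l\|$. The experiments are therefore within total variation distance $2q\sqrt\kappa$, where
$$\kappa=\mathbb E\,\frac1q\sum_{l=1}^q\|\Pi_F\psi_l\|^2.$$

To bound $\kappa$, consider an algorithm that is given only $k$. In each slot it commits to a uniformly random basis state $|a_\nu\rangle$ and measures everything, learning $y_\nu$ and $\xi(a_\nu,y_\nu)$. The labels have the right distribution and are independent of the $a_\nu$. It picks $w$ uniformly, runs the adversary with a simulated oracle, and measures a random query.

With probability $\kappa$ the result is a point $(\nu,y_\nu,\xi(a,y_\nu))\in F$. Conditioned on this, $a\ne a_\nu$ with probability $3/4$, and then the algorithm has a claw. Hence $\kappa$ is negligible.

From now on, $z$ is independent of $(k,t,y,w,G)$ and of the adversary's output.

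**Step 3: at most one point per fiber.** Fix $(k,t,y,w)$ and expand the adversary's final state as in Fact 6. Call $D$ *bad* if it contains two points of one fiber, and let $\eta=\sum_{D\text{ bad}}\|\psi_D\|^2$.

An efficient algorithm can sample $(y,w)$, prepare $\sum_D|\psi_D\rangle|D\rangle$, measure $D$ and pick two of its points at random. It finds a claw with probability at least $\mathbb E\eta/q^2$. So $\mathbb E\eta$ is negligible.

The pair consisting of $G$ and the adversary's output is obtained by measuring $\sum_G\Pr[G]^{1/2}|G\rangle|\psi^G\rangle$. Delete the bad terms from this vector and renormalize. If $\eta=1$, use instead the adversary that does nothing. The state changes by at most $\sqrt\eta$ in trace distance, so the experiment changes negligibly. An output that exceeds the budget has amplitude zero in every $\psi^G$, hence in every $\psi_D$, and remains impossible.

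**Step 4: recovering Born's rule.** Condition also on the adversary's output, which includes the modified list $(y',w')$. Let $Q$ be the projector onto this output, and let $z'$ be the decoded signs. Put $J=\{\nu:y'_\nu\ne y_\nu\}$.

For $\nu\notin J$, before the random sign is applied,
$$z'_\nu(a)=(-1)^{(w_\nu\oplus w'_\nu)\cdot\xi(a,y_\nu)}z_\nu(a).$$
So these signs are distributed as the sign measurement of $\tau^{\otimes n}$ after tracing out $J$ and applying a fixed diagonal unitary in each remaining slot. That unitary is the identity for copies outside $S$. The random signs do not change this distribution.

For $\nu\in J$, the decoder reads $G$ on the fiber of $(\nu,y'_\nu)$. Let $F'$ be the union of these fibers, which is disjoint from $F$. The signs $z'_J$ are independent of $z$. The conditional density of $G$ is proportional to
$$\Big\|\sum_{D\text{ not bad}}\chi_D(G)\,Q\psi_D\Big\|^2.\tag{5}$$

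A set $D$ in this sum is described by three pieces of data: the set $R=D\setminus F'$, the set $K\subseteq J$ of slots whose fibers it meets, and a string $u\in\Sigma^K$ naming one point in each of those fibers. By (4),
$$\chi_D(G)=\pm\chi_R(G)\prod_{\nu\in K}z'_\nu(u_\nu)=\pm\chi_R(G)\,\langle z'_K|u\rangle,$$
with a sign fixed by the conditioning.

Averaging (5) over $G$ outside $F'$ removes the cross terms with different $R$. Averaging over the decoder's random signs removes those with different $K$. The density of $z'_J$ is therefore proportional to
$$\sum_{R,K}\langle z'_K|\Gamma_{R,K}|z'_K\rangle,$$
where $\Gamma_{R,K}\succeq0$ is the Gram matrix of the vectors $\pm Q\psi_D$, indexed by $u$.

For a single block, $\langle z'_\nu|(I/4)|z'_\nu\rangle=1$. So the density equals $\langle z'_J|\omega_J|z'_J\rangle$, where
$$\omega_J\ \propto\ \sum_{R,K}\Gamma_{R,K}\otimes(I/4)^{\otimes(J\setminus K)}\ \succeq\ 0.$$
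The uniform average of this density is $\operatorname{Tr}\omega_J$, so $\omega_J$ is a state. Every slot of $J$ belongs to a copy in $S$. Combining the slots inside and outside $J$ proves the theorem. ∎

### 6.3 Proof of Theorem 1

Let $h(x)=\operatorname{sgn}(x)\ln(1+|x|+x^2/2)$. Since $(1+x+x^2/2)(1-x+x^2/2)\ge1$, we have
$$e^{\pm h(x)}\le1\pm x+x^2/2.$$
Put $\Lambda=\ln(2M/\delta)$. For $O_j\neq0$, output
$$E_j=\frac1{n\alpha_j}\sum_{i=1}^nh\big(\alpha_j\operatorname{Tr}[O_j\hat\rho_i]\big),\qquad \alpha_j=\frac{\sqrt{\Lambda/(2n)}}{\|O_j\|_{\rm HS}}.$$

Work in the experiment of Theorem 11, under its conditioning, and reveal the copies in order. Given the earlier signs, the blocks of copy $i$ are in some state, which is $\tau$ if $i\notin S$. Let $\mu_i$ be the conditional mean of $\hat\rho_i$.

By Lemma 10, $\|\mu_i\|_1\le1$ always, and $\mu_i=\rho$ for $i\notin S$. So $\bar\mu=\frac1n\sum_i\mu_i$ satisfies
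$$\|\bar\mu-\rho\|_1\le2\gamma.\tag{6}$$

Fix $j$ and drop the subscript. By the second bound of Lemma 10,
$$\mathbb E\big[e^{\pm h(\alpha\operatorname{Tr}[O\hat\rho_i])}\,\big|\,\text{earlier signs}\big]\le\exp\big(\pm\alpha\operatorname{Tr}[O\mu_i]+2\alpha^2\|O\|_{\rm HS}^2\big).$$
Apply Markov's inequality to the two resulting exponential supermartingales. Except with probability $2e^{-\Lambda}=\delta/M$,
$$|E-\operatorname{Tr}[O\bar\mu]|\le2\alpha\|O\|_{\rm HS}^2+\frac{\Lambda}{n\alpha}=\|O\|_{\rm HS}\sqrt{8\Lambda/n}.$$
A union bound and (6) finish the proof. The negligible error of Theorem 11 is paid only once, so $M$ may be arbitrary. ∎

### 6.4 Proof of Theorem 3

Sample independent settings $\theta_1,\dots,\theta_n$ and publish their encryptions under independent keys. Measure copy $i$ by evaluating the plan homomorphically, as in Fact 7. The trapdoor consists of the settings and the secret keys.

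If $\theta_i\in\Theta_j$, let $Y_{ij}\in[-1,1]$ be the value obtained from the decrypted outcome, with invalid outcomes read as zero. Otherwise let $Y_{ij}=0$. Output $E_j=\frac1{np_j}\sum_iY_{ij}$.

Without corruption, and up to negligible total variation distance, the $Y_{ij}$ are independent over $i$. They have mean $p_j\operatorname{Tr}[O_j\rho]$ and variance at most $p_j$. For the stated $n$, Bernstein's inequality shows that all errors are at most $\varepsilon/2$, except with probability $\delta/2$.

Let $S$ be the set of changed outcomes, and consider the event
$$|\{i\in S:\theta_i\in\Theta_j\}|\le(\gamma+\varepsilon/4)\,np_j\qquad\text{for all }j.\tag{7}$$
If the published ciphertexts encrypted zeros, $S$ would be independent of the settings. Bernstein's inequality would then give (7), except with probability $\delta/2$.

Given the settings and copies of $\rho$, one can run the measurements and the adversary, and test (7), efficiently and without any secret key. By semantic security, (7) also holds in the real experiment, except with probability $\delta/2+\operatorname{negl}(\lambda)$.

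Each outcome counted in (7) changes $\sum_iY_{ij}$ by at most $2$. So corruption moves $E_j$ by at most $2\gamma+\varepsilon/2$. ∎

## 7 Quantum state tomography

We prove Corollary 2. Compute $\bar\rho=\frac1n\sum_i\hat\rho_i$. Let $\tilde\rho$ keep its $r$ eigenvalues of largest absolute value. Output a state $\sigma$ nearest to $\tilde\rho$ in trace norm. By pinching, $\sigma$ can be taken diagonal in the eigenbasis of $\tilde\rho$, so all steps take polynomial time.

We use the matrix Freedman inequality [Tro11]. Suppose a $d\times d$ Hermitian martingale starts at zero, has increments of norm at most $B$, and has predictable quadratic variation at most $VI$. Then its final norm is at least $s$ with probability at most
$$2d\exp\Big(-\frac{s^2}{2V+2Bs/3}\Big).$$

Keep the notation of Section 6.3. The increments $\hat\rho_i-\mu_i$ have norm at most $3d$. By Lemma 10 their conditional second moments are at most $12d\,I$. Hence, for $0<\zeta\le1$,
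$$\Pr\big[\|\bar\rho-\bar\mu\|_{\rm op}\ge\zeta\big]\le2d\,e^{-n\zeta^2/(26d)}.$$
Take $\zeta=\varepsilon/(4r)$ and $n\ge416\,dr^2\ln(2d/\delta)/\varepsilon^2$. The right side is then at most $\delta$.

Let $\|\cdot\|_{(2r)}$ be the sum of the $2r$ largest singular values, or of all of them if $2r>d$. On the good event, (6) gives
$$\|\bar\rho-\rho\|_{(2r)}\le2r\zeta+2\gamma.$$
By the Eckart–Young–Mirsky theorem, $\tilde\rho$ is a best approximation of rank at most $r$ to $\bar\rho$ in every unitarily invariant norm. Since $\tilde\rho-\rho$ has rank at most $2r$,
$$\|\tilde\rho-\rho\|_1=\|\tilde\rho-\rho\|_{(2r)}\le2\|\bar\rho-\rho\|_{(2r)}\le4\gamma+\varepsilon.$$
Finally, $\|\sigma-\tilde\rho\|_1\le\|\rho-\tilde\rho\|_1$ by the choice of $\sigma$. The triangle inequality gives $\frac12\|\sigma-\rho\|_1\le4\gamma+\varepsilon$. ∎
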